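# Penalized robust empirical optimization has no regret on compact concave problems, whatever the data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a decision maker who re-solves a robust empirical optimization problem with a smooth φ-divergence penalty each time an observation arrives. For bounded concave rewards satisfying a compactness condition, her average out-of-sample reward is asymptotically at least that of the best decision in hindsight, on every data sequence. A nonincreasing schedule of small ambiguity parameters δ_t achieves this on all such problems exactly when δ_t → 0 and tδ_t → ∞. A tuning-free choice of δ_t has regret O(√(dT log T)) for rewards that are linear in d variables, and stays within O(log t/t) of the empirical optimizer on smooth nondegenerate problems with i.i.d. data. In contrast, empirical optimization, and every ambiguity set constructed deterministically from the data alone, has linear regret on a one-dimensional problem.

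*Keywords:* Robust empirical optimization; Mean–variance optimization; φ-divergence; Regret; Calibration; Ambiguity sets

## 1. Introduction

A main reason for robustifying an empirical optimization problem is distrust of the statistical model behind it. Yet out-of-sample guarantees for robust solutions are usually derived from such a model, and there they show little advantage. For smooth problems with i.i.d. data and no side information, robustness improves on empirical optimization only in lower order terms [16,18,19]. This leaves the original question open: does robust optimization protect the decision maker when the statistical assumptions fail?

We show that it does, even when there is no statistical model at all. The starting point is the result of Gotoh, Kim and Lim [14] that a smooth φ-divergence penalty acts like a penalty on the variance of the reward. They interpret the variance as sensitivity to misspecification. We use a different feature, its curvature, which makes the robust solution of every concave problem stable in the directions that the data have explored. For concave rewards in [0,1], with the robust problem re-solved as data arrive, we prove the following.

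1. **No regret.** On every data sequence, the average realized reward is at least the in-sample robust value minus an explicit error. For compact problems this error vanishes, and we identify exactly which nonincreasing schedules of small ambiguity parameters give no regret (Theorems 3.2 and 4.1). The regret bound is sharp up to universal constants for each symmetric linear problem (Theorem 5.1).
2. **Calibration at no first-order cost.** One rule for the ambiguity parameter matches the best of these bounds without knowing the horizon or the complexity of the problem. On smooth nondegenerate problems with i.i.d. data, it agrees with empirical optimization to first order (Theorems 4.2 and 4.3).
3. **The penalty form is essential.** Ambiguity sets built deterministically from the data alone have linear regret on a two-asset problem, whatever their shape or size. For general penalties based on the empirical distribution, we give a lower bound in terms of the curvature they create (Theorem 5.2).

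The third result concerns a difference between [14] and the constrained models of [11,12]: the penalty produces a variance, while the constraint produces a standard deviation. The two models are linked by Lagrangian duality and are often used interchangeably. For protection against arbitrary data they are not interchangeable.

Sequential robust optimization is studied in [1,5,23], with a fixed sampling distribution and a robust benchmark. The closest statistical result is the variance-dependent oracle inequality of Duchi and Namkoong [12], which requires i.i.d. data. To our knowledge, re-solving the φ-divergence problem has not previously been shown to have no regret on arbitrary sequences.

Our tools come from online learning [3], where empirical optimization is called follow-the-leader. Hazan, Agarwal and Kale [17] analyze this method for curved functions of linear forms, and we use their determinant argument. Quadratic surrogate losses appear in [4,13], and a growth inequality for exp-concave losses appears in [22]. Our complexity measure is a variant of the eluder dimension [21] and the decoupling coefficient [7], and our calibration rule adapts the idea of AdaHedge [9]. On finite scenario sets, random perturbations of the empirical distribution are known to give no regret [10,20]. We do not improve the minimax rates of online learning. Our contribution is that the robust model of [14] already has no regret, with no added regularizer, linearization or randomization.

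## 2. Empirical optimization

Let $X$ be a nonempty compact convex subset of a locally convex Hausdorff space, and let $\mathcal Y$ be a set of scenarios. We assume throughout that the reward $f:X\times\mathcal Y\to[0,1]$ is concave and continuous in $x$.

We call the problem *compact* if $\{f(x,\cdot):x\in X\}$ is totally bounded in the supremum norm. This holds if $\mathcal Y$ is compact and $f$ is jointly continuous. It also holds if $X\subset\mathbb R^d$ and $f$ is Lipschitz in $x$, uniformly in $y$.

In round $t$, a deterministic policy chooses $x_t$ using $Y_1,\dots,Y_{t-1}$ and then earns $f_t(x_t)$, where $f_t(x):=f(x,Y_t)$. Its regret is

$$R_T:=\max_{x\in X}\sum_{t=1}^T f_t(x)-\sum_{t=1}^T f_t(x_t).$$

Let $R_T^*$ be the supremum of $R_T$ over all data sequences. The policy has *no regret* if $R_T^*=o(T)$. The data may therefore drift, be dependent, or react to the decisions.

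Write $\hat\psi_n(x)$ and $\hat V_n(x)$ for the mean and variance of $f(x,Y)$ under the empirical distribution of $Y_1,\dots,Y_n$. Empirical optimization chooses $x_t$ to maximize $\hat\psi_{t-1}$. It is well known that its regret can be linear in $T$ [3], because one observation can move the solution across the feasible set.

## 3. Robust optimization ⇒ no regret

As in [14], let $\phi$ be closed and convex, with $\phi\ge\phi(1)=0$ and $\phi=+\infty$ on $(-\infty,0)$. Assume that it is twice continuously differentiable near $1$ with $\phi''(1)>0$. By rescaling $\delta$ we take $\phi''(1)=1$. The robust objective is

$$g_{n,\delta}(x):=\min_{q\ge0,\ \sum_i q_i=1}\Big\{\sum_{i=1}^n q_if_i(x)+\frac1{n\delta}\sum_{i=1}^n\phi(nq_i)\Big\},\tag{1}$$

with $g_{n,0}:=\hat\psi_n$. Put $G_n^\delta:=n\,g_{n,\delta}$ and $G_0^\delta:=0$. The *robust policy* with parameters $\delta_t$ chooses $x_t\in\arg\max G_{t-1}^{\delta_t}$. Our results on this policy hold for every deterministic way of breaking ties.

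Let $h(\zeta):=\phi^*(\zeta)-\zeta$, where $\phi^*$ is the convex conjugate. Near $0$, $h$ is twice continuously differentiable, with $h(0)=h'(0)=0$ and $h''(0)=1$ [14, proof of Theorem 3.2]. Fix $\delta_0\in(0,1/8]$ such that $1/2\le h''\le2$ on $[-\delta_0,\delta_0]$. One can take $\delta_0=1/8$ for relative entropy and for the modified $\chi^2$-divergence $\phi(z)=(z-1)^2/2$.

For $0<\delta\le\delta_0$ let $w(z):=h(\delta z)/\delta$, and let $w:=0$ when $\delta=0$. For $|z|\le1$,

$$\frac\delta2\le w''\le2\delta,\qquad |w'|\le2\delta\le\frac14,\qquad \frac{\delta z^2}4\le w\le\delta z^2,\qquad 0\le\frac{\partial w}{\partial\delta}\le1.\tag{2}$$

The last bound follows from $\zeta h'(\zeta)-h(\zeta)=\int_0^\zeta s\,h''(s)\,ds\in[0,\zeta^2]$. The function $u(r,c):=r-w(c-r)$ is thus concave on $[0,1]^2$ and increasing in $r$. The usual dual representation [2] reads

$$G_n^\delta(x)=\max_{c\in[0,1]}L_n(x,c),\qquad L_n(x,c):=\sum_{i=1}^n u(f_i(x),c).\tag{3}$$

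Indeed, Fenchel's inequality gives $G_n^\delta(x)\ge L_n(x,c)$ for every $c$. Equality holds at $nq_i=1+w'(c-f_i(x))$, where $c\in[0,1]$ solves $\sum_iw'(c-f_i(x))=0$.

From (2) and (3), $G_n^\delta$ is concave and continuous, and for $0\le\delta'\le\delta\le\delta_0$,

$$\hat\psi_n-\delta\hat V_n\le g_{n,\delta}\le\hat\psi_n-\frac\delta4\hat V_n,\tag{4}$$

$$0\le G_n^{\delta'}-G_n^{\delta}\le n(\delta-\delta'),\qquad G_n^\delta\le G_{n-1}^\delta+f_n.\tag{5}$$

Inequality (4) compares the values of the robust and mean–variance objectives. The next result shows that the robust objective also inherits the curvature of the variance, even if $f$ is linear or nonsmooth.

**Proposition 3.1.** *Let $0<\delta\le\delta_0$ and $n\ge1$, and let $(x^\circ,c^\circ)$ maximize $L_n$ over $X\times[0,1]$. For any $(x,c)\in X\times[0,1]$, put*

$$D:=L_n(x^\circ,c^\circ)-L_n(x,c),\qquad a_i:=f_i(x)-f_i(x^\circ),\qquad b:=c-c^\circ.$$

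*Then*

$$D\ge\frac\delta4\sum_{i=1}^n(a_i-b)^2\qquad\text{and}\qquad D\ge\frac\delta5\sum_{i=1}^na_i^2.$$

*In particular, every maximizer $x^\circ$ of $G_n^\delta$ satisfies*

$$G_n^\delta(x^\circ)-G_n^\delta(x)\ge\frac\delta5\sum_{i=1}^n\big(f_i(x)-f_i(x^\circ)\big)^2,\qquad x\in X.\tag{6}$$

**Proof.** Let $E:=\sum_i(a_i-b)^2$. Each $f_i$ is concave, $u$ is increasing in $r$, and $w''\ge\delta/2$. Hence the value of $L_n$ at $(1-\tau)(x^\circ,c^\circ)+\tau(x,c)$ is at least

$$L_n(x^\circ,c^\circ)-\tau D+\frac\delta4\tau(1-\tau)E.$$

This cannot exceed the maximum. Letting $\tau\downarrow0$ gives $D\ge\delta E/4$.

It remains to control the mean of the $a_i$. Since $|w'|\le1/4$, the definition of $D$ gives $|\sum_ia_i|\le D+\frac14\sqrt{nE}$. Also $D\le9n/8$, because $-\delta\le u\le1$. Therefore

$$\sum_ia_i^2\le E+\frac1n\Big(\sum_ia_i\Big)^2\le\frac98E+\frac{2D^2}n\le\Big(\frac92+\frac{9\delta}4\Big)\frac D\delta\le\frac{5D}\delta.$$

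Choosing $c$ optimally for $x$ gives (6). ■

The curvature in (6) is supplied by past observations. We now measure how much a new observation can escape it.

**Definition 1.** Let $\mathcal D:=\{\tau(f(x,\cdot)-f(x',\cdot)):x,x'\in X,\ \tau\in[0,1]\}$. For $\delta\ge0$, define

$$e_t(\delta):=\sup_{v\in\mathcal D}\Big\{v(Y_t)-\delta\sum_{i<t}v(Y_i)^2\Big\},\qquad \Gamma_T(\delta):=\sup_{Y_1,\dots,Y_T}\sum_{t=1}^Te_t(\delta),$$

and let $B(T):=\inf_{\delta>0}\{\delta T+\Gamma_T(\delta)\}$.

These quantities do not depend on $\phi$ or on the policy. The term $e_t(\delta)$ lies in $[0,1]$ and is nonincreasing in $\delta$. Replacing $v$ by $\tau v$ shows that

$$e_t(\tau\delta)\le e_t(\delta)/\tau,\qquad0<\tau\le1.\tag{7}$$

Moreover, $\Gamma_T$ is nondecreasing and subadditive in $T$, and $B(T)\le T$.

For the robust policy, define the *gap* in round $t$ by

$$s_t:=\max_x\big\{G_{t-1}^{\delta_t}(x)+f_t(x)\big\}-G_{t-1}^{\delta_t}(x_t)-f_t(x_t)\in[0,1].\tag{8}$$

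It is the amount that would have been gained by seeing $Y_t$ before solving.

**Theorem 3.2.** *The following hold for every data sequence and every $T$.*

*(a) If $\delta_t=\delta\in(0,\delta_0]$ for all $t$, then*

$$\frac1T\sum_{t=1}^Tf_t(x_t)\ \ge\ \max_xg_{T,\delta}(x)-\frac{5\Gamma_T(\delta)}T\ \ge\ \max_x\big\{\hat\psi_T(x)-\delta\hat V_T(x)\big\}-\frac{5\Gamma_T(\delta)}T.$$

*In particular, $R_T\le\delta T/4+5\Gamma_T(\delta)$.*

*(b) For arbitrary $\delta_t\in[0,\delta_0]$, possibly data dependent, $s_t\le5e_t(\delta_t)$ and*

$$R_T\le\sum_{t=1}^Ts_t+\sum_{t=1}^{T-1}t(\delta_t-\delta_{t+1})^++T\delta_T.\tag{9}$$

**Proof.** By (6) and (7), $s_t\le e_t(\delta_t/5)\le5e_t(\delta_t)$. This also holds when $t=1$ or $\delta_t=0$, since (6) is then trivial.

Let $M_t:=\max G_t^{\delta_t}$ and $M_0:=0$. By (5) and (8),

$$M_t\le\max G_{t-1}^{\delta_t}+f_t(x_t)+s_t\le M_{t-1}+(t-1)(\delta_{t-1}-\delta_t)^++f_t(x_t)+s_t,$$

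where the second term on the right is zero for $t=1$. Sum over $t$. Part (a) then follows from (4) and $\hat V_T\le1/4$. Part (b) follows from $\max G_T^0\le M_T+T\delta_T$. ■

The in-sample robust value is thus earned out of sample, up to an error $5\Gamma_T(\delta)/T$. The next result shows when this error vanishes. Proofs that are not given in the text are in the Appendix.

**Proposition 3.3.**

*(a) If the problem is compact, then $\Gamma_T(\delta_T)=o(T)$ whenever $T\delta_T\to\infty$, and $B(T)=o(T)$. If it is not compact, there is $\varepsilon>0$ such that $\Gamma_T(\delta)\ge\varepsilon T$ for all $\delta$ and $T$.*

*(b) Suppose that $\mathcal D$ spans a space of dimension at most $d$. This holds if $f$ is affine in $x\in\mathbb R^d$, or if $|\mathcal Y|\le d$. Then, for $0<\delta\le1/4$,*

$$\Gamma_T(\delta)\le\frac d\delta\big(1+\log(1+\delta T)\big),\qquad\text{and}\qquad B(T)\le4\sqrt{dT\log(4T)}.$$

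*(c) If $\mathcal Y$ is a bounded subset of $\mathbb R^m$ and $f$ is Lipschitz in $y$, uniformly in $x$, then $B(T)=O(T^{1-1/(m+2)})$, whatever the dimension of $X$. If $X\subset\mathbb R^d$ and $f$ is Lipschitz in $x$, uniformly in $y$, then $B(T)=O(T^{1-1/(2d+3)})$.*

### Generalizations

*Realized variance.* The guarantee survives when the realized reward is charged for its own variability.

**Proposition 3.4.** *Let $\delta_t=\delta\in(0,\delta_0]$, and let $c_t$ maximize $L_{t-1}(x_t,\cdot)$ over $[0,1]$. For every data sequence,*

$$\sum_{t=1}^T\Big[f_t(x_t)-w\big(c_t-f_t(x_t)\big)\Big]\ge T\max_xg_{T,\delta}(x)-16\Gamma_T(\delta)-5(1+\log T).$$

For the modified $\chi^2$-divergence, $w(z)=\delta z^2/2$, and for $t\ge2$ the number $c_t=\hat\psi_{t-1}(x_t)$ is the in-sample forecast of the reward. On a compact problem we obtain

$$\frac1T\sum_{t=1}^T\Big[f_t(x_t)-\frac\delta2\big(f_t(x_t)-c_t\big)^2\Big]\ge\max_x\Big\{\hat\psi_T(x)-\frac\delta2\hat V_T(x)\Big\}-o(1),$$

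uniformly over sequences. So the mean–variance trade-off of [14] is delivered out of sample, with variability measured around the decision maker's own forecasts.

*Nonconcave problems.* Suppose that the decision set and $\mathcal Y$ are compact metric spaces and that $f$ is continuous but not concave. Take $X$ to be the set of probability measures on decisions, and extend $f$ linearly. The resulting problem is compact and concave. Our results then apply to the expected reward of randomized decisions, provided that $Y_t$ does not depend on the draw made in round $t$.

## 4. Choice of the ambiguity parameter

We first determine how much robustness is needed.

**Theorem 4.1.** *Let $\delta_t\in[0,\delta_0]$, $t\ge1$, be a deterministic nonincreasing sequence. The robust policy has no regret on every compact problem if and only if*

$$\delta_t\to0\qquad\text{and}\qquad t\delta_t\to\infty.$$

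The best schedule in this range depends on the problem. Calibration by resampling, as in [15], relies on the sampling model that we have dropped. We instead set the parameter proportional to the average gap observed so far:

$$\delta_t:=\frac{\delta_0}t\sum_{i<t}s_i.\tag{10}$$

This lies in $[0,\delta_0]$ and costs one extra concave maximization, namely (8), per round.

**Theorem 4.2.** *Under (10), for every problem, every data sequence and every $T$,*

$$\delta_T\le\frac{6B(T)}T\qquad\text{and}\qquad R_T\le\frac{13}{\delta_0}B(T).$$

*In particular, this policy has no regret on every compact problem, and attains the rates for $B(T)$ in Proposition 3.3.*

This protection costs nothing to first order when the classical assumptions hold.

**Theorem 4.3.** *Let $X\subset\mathbb R^d$ and let $\mathcal Y$ be a compact metric space. Suppose that $f$ is twice differentiable in $x$ on a neighborhood of $X$, with $f$, $\nabla_xf$ and $\nabla_x^2f$ jointly continuous. Let the data be i.i.d., and suppose that $\psi(x):=\mathbb E[f(x,Y)]$ has a maximizer $x^*$ over $X$ at which $\nabla^2\psi$ is negative definite. Let $\hat x_t$ maximize $\hat\psi_{t-1}$. Then, under (10), almost surely*

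$$\delta_t=O\Big(\frac{\log t}t\Big)\qquad\text{and}\qquad\|x_t-\hat x_t\|=O\Big(\frac{\log t}t\Big).$$

Any limit law of $\sqrt t(\hat x_t-x^*)$ is therefore shared by $\sqrt t(x_t-x^*)$. This agrees with the impossibility results [18,19], since the advantage of the robust policy appears on data that they exclude.

## 5. Sharpness and the need for curvature

Call a problem *symmetric linear* if $f(x,y)=(1+\langle x,y\rangle)/2$, where $X=-X$, the set $\mathcal Y=-\mathcal Y$ consists of continuous linear functionals, and $\langle x,y\rangle$ attains the maximum value $1$ on $X\times\mathcal Y$.

**Theorem 5.1.** *Consider the robust policy on a symmetric linear problem. Let $T\ge2$ and $\delta\in[0,\delta_0]$. The parameters $\delta_t\ge0$ may be data dependent.*

*(a) If $\delta_t\le\delta$ always, then $R_T^*\ge\Gamma_T(\delta)/24$.*

*(b) If $\delta_t\ge\delta$ always, then $R_T^*\ge\delta T/400$.*

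This has three consequences for each symmetric linear problem.

- For constant $\delta\in(0,\delta_0]$, the worst-case regret equals $\delta T+\Gamma_T(\delta)$ up to universal factors.
- Every constant parameter, however large, has $R_T^*\ge\delta_0B(T)/400$. So rule (10) matches the best constant parameter, chosen with knowledge of the problem and of $T$, up to a factor depending only on $\phi$.
- Some calibration with values in $[0,\delta_0]$ has no regret if and only if the problem is compact.

Appendix A.7 shows that, over linear problems in dimension $d\le T$, no policy can guarantee regret below $\sqrt{dT}/4$. It also shows that the exponent $1-1/(m+2)$ in Proposition 3.3(c) cannot be lowered.

We now turn to other models of ambiguity. Consider the allocation of wealth between a risky and a safe asset:

$$f(x,y)=xy+(1-x)\theta,\qquad x\in[0,1],\quad y\in\{0,1\},\quad\theta\in[1/3,2/3].\tag{11}$$

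A distribution is identified with $q=\mathbb Q\{Y=1\}$. By Theorem 4.2, the robust policy with rule (10) has regret $O(\sqrt{T\log T})$, uniformly in $\theta$.

**Theorem 5.2.** *Consider problem (11).*

*(a) Suppose that a deterministic rule assigns to each history a nonempty ambiguity set $U\subset[0,1]$, not depending on $\theta$, and that $x_t$ maximizes $\inf_{q\in U}\mathbb E_q[f(x,Y)]$. For all but countably many $\theta$, the solution is unique after every history, and $R_T^*\ge2T/9$ for all $T$. If $U$ may depend on $\theta$, the same bound holds for every $\theta$ whenever ties are broken in favor of an endpoint.*

*(b) Suppose that, after $n$ observations with $k$ ones, the decision maximizes $\inf_q\{\mathbb E_q[f(x,Y)]+\alpha_{n,k}(q)\}$. Here $\alpha_{n,k}:[0,1]\to[0,\infty]$ is any penalty that is finite somewhere and does not depend on $\theta$. Put*

$$\rho_{n,k}(x):=\inf_q\{qx+\alpha_{n,k}(q)\},\qquad\kappa_n:=\max_{0\le k\le n}\big\{\rho_{n,k}'(0+)-\rho_{n,k}'(1-)\big\}.$$

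*For every $T$ there is a $\theta$ for which all solutions are unique and*

$$R_T^*\ge\frac1{12}\sum_{t=1}^T\frac1{1+3t\kappa_{t-1}}.\tag{12}$$

**Proof.** (a) The objective $\theta+x(\inf U-\theta)$ is affine, so an endpoint is always optimal. It is the only solution unless $\theta=\inf U$. There are countably many histories, which proves the uniqueness claim.

Now use Cover's argument [6] and set $Y_t=1-x_t$. If $x_t=0$ in $n_0$ rounds, the policy earns $\theta n_0$. The constant decisions $0$ and $1$ earn $\theta T$ and $n_0$. Hence

$$R_T\ge\max\{\theta(T-n_0),\,(1-\theta)n_0\}\ge\theta(1-\theta)T\ge2T/9.$$

(b) The objective is $\theta+\rho_{n,k}(x)-\theta x$, and $\rho_{n,k}$ is concave. The maximizer is unique unless $\rho_{n,k}$ has an affine piece of slope $\theta$. Discard these countably many values of $\theta$. The maximizer is an endpoint unless $\theta\in I_{n,k}:=[\rho_{n,k}'(1-),\rho_{n,k}'(0+)]$.

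Let $m_t(\theta)$ count the $k\in\{0,\dots,t-1\}$ with $\theta\in I_{t-1,k}$. Whatever the data, $x_t$ belongs to a fixed set $A_t$ consisting of $0$, $1$ and at most $m_t(\theta)$ other points.

Given $z\in[0,1]$, let $Y_t=1$ if $x_t<z$ and $Y_t=0$ otherwise. Then

$$f_t(z)-f_t(x_t)=(z-x_t)(Y_t-\theta)\ge\tfrac13\operatorname{dist}(z,A_t).$$

The set $A_t$ divides $[0,1]$ into at most $m_t(\theta)+1$ intervals, so

$$\int_0^1\operatorname{dist}(z,A_t)\,dz\ge\frac1{4(1+m_t(\theta))}.$$

Averaging over $z$ gives $R_T^*\ge\frac1{12}\sum_t(1+m_t(\theta))^{-1}$. If $\theta$ is uniform on $[1/3,2/3]$, then $\mathbb E[m_t(\theta)]\le3t\kappa_{t-1}$. Jensen's inequality gives (12). ■

The number $\kappa_n$ is the total curvature that the ambiguity model adds to the objective. By (12), a model with $\kappa_n=o(1/n)$ has linear worst-case regret over the family (11). This includes the total variation penalty $|q-k/n|/\delta$ with $\delta<1$, which on $\{0,1\}$ is also the Wasserstein transport penalty, and for which $\kappa_n=0$.

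For a smooth φ-divergence penalty with $\delta\le\delta_0$, (2) gives $\kappa_n\le2\delta$. The threshold $1/t$ in Theorem 4.1 thus reflects a requirement on all the penalties in part (b).

## 6. Example

Take problem (11) with the modified $\chi^2$-divergence. Let $p\in(0,1)$ be the observed frequency of ones and let $\sigma^2=p(1-p)$. Apart from ties, empirical optimization, the divergence ball of radius $r$, and the penalty model with $\delta\le\delta_0$ prescribe, respectively,

$$x=\mathbf 1\{p>\theta\},\qquad x=\mathbf 1\{p-\sigma\sqrt{2r}>\theta\},\qquad x=\min\Big\{1,\frac{(p-\theta)^+}{\delta\sigma^2}\Big\}.$$

The ball moves the threshold but keeps the jump, and data that oscillate around the new threshold defeat it. The penalty replaces the jump by a ramp, on which one observation moves the decision by $O(1/(t\delta))$.

This does not contradict Lagrangian duality. When the penalized solution is interior, the corresponding radius makes the worst-case mean exactly $\theta$. Every $x\in[0,1]$ then solves the constrained problem, so that problem no longer identifies the decision.

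For an example in which the data react to the decisions, consider a zero-sum game whose payoff matrix has entries in $[0,1]$ and rank $d$. Each player treats the opponent's past mixed strategies as data. Empirical optimization is then fictitious play, whose duality gap can be of order at least $T^{-1/d}$ under unfavorable tie-breaking [8].

Suppose instead that both players use (1) with rule (10). The duality gap of their average strategies equals the sum of their regrets divided by $T$. By Theorem 4.2 and Proposition 3.3(b), it is $O(\sqrt{d\log T/T})$ however ties are broken.

## 7. Conclusions

The variance term identified in [14] gives penalized robust optimization a guarantee that needs no statistical assumptions. On compact problems with bounded concave rewards, the calibrated policy has no regret on any data sequence. On smooth nondegenerate problems with i.i.d. data, it agrees with empirical optimization to first order. Ambiguity sets built deterministically from the data alone do not have this guarantee.

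Our bounds are sharp for symmetric linear problems. For nonlinear Lipschitz rewards on $X\subset\mathbb R^d$, our rate is slower than the $\sqrt T$ of online gradient methods [3], and we have not determined the exact dependence of its exponent on $d$.

## Appendix A. Proofs

### A.1. Proposition 3.3

Equip $\mathcal D$ with the supremum norm and $\mathcal Y$ with the pseudometric $\sup_{v\in\mathcal D}|v(y)-v(y')|$. Let $N(\varepsilon)$ be the smallest number of sets of diameter at most $\varepsilon/2$ that partition one of these two spaces. We claim that, for $\delta>0$,

$$\Gamma_T(\delta)\le\int_0^1\min\Big\{T,\ N(\varepsilon)\Big(1+\frac4{\delta\varepsilon}\Big)\Big\}\,d\varepsilon.\tag{13}$$

If $e_t(\delta)>\varepsilon$, some $v\in\mathcal D$ has $v(Y_t)>\varepsilon$ and $\delta\sum_{i<t}v(Y_i)^2\le v(Y_t)$. Then $v_t:=\varepsilon v/v(Y_t)$ lies in $\mathcal D$ and satisfies

$$v_t(Y_t)=\varepsilon,\qquad\sum_{i<t}v_t(Y_i)^2\le\varepsilon/\delta.$$

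Classify these rounds by the cell containing $v_t$ or $Y_t$, according to which space was partitioned. If $i<t$ are in the same class, then $v_t(Y_i)\ge\varepsilon/2$. Each class therefore has at most $1+4/(\delta\varepsilon)$ rounds. Integrating the number of rounds with $e_t(\delta)>\varepsilon$ over $\varepsilon$ proves (13).

(a) In a compact problem, $\mathcal D$ is totally bounded, so $N(\varepsilon)<\infty$. Divide (13) by $T$ and use dominated convergence. The choice $\delta=T^{-1/2}$ gives $B(T)=o(T)$.

If the problem is not compact, there are $\varepsilon>0$ and infinitely many functions $f(x,\cdot)$ at mutual distance greater than $2\varepsilon$. Given $Y_1,\dots,Y_{t-1}$, the Bolzano–Weierstrass theorem yields two of them whose difference $v$ has $\delta\sum_{i<t}v(Y_i)^2\le\varepsilon$. Choose $Y_t$ with $|v(Y_t)|>2\varepsilon$. Since $\mathcal D=-\mathcal D$, we get $e_t(\delta)\ge\varepsilon$.

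(b) We may assume that the span has dimension exactly $d$. By Auerbach's lemma, it has a basis $b_1,\dots,b_d$ with $\|b_j\|_\infty=1$ such that $v=\sum_ja_jb_j$ implies $|a_j|\le\|v\|_\infty$. Put $\beta_t:=(b_j(Y_t))_{j\le d}$. Then $\|\beta_t\|^2\le d$, and $\|a\|^2\le d$ for $v\in\mathcal D$. Let

$$\eta:=\frac1{\delta T},\qquad H_t:=\eta I+\delta\sum_{i\le t}\beta_i\beta_i^\top,\qquad z_t:=\delta\beta_t^\top H_{t-1}^{-1}\beta_t.$$

We have

$$e_t(\delta)\le\eta d+\sup_a\{a^\top\beta_t-a^\top H_{t-1}a\}=\eta d+\frac{z_t}{4\delta}.$$

Since also $e_t(\delta)\le1\le1/(4\delta)$,

$$e_t(\delta)\le\eta d+\frac{\min\{1,z_t\}}{4\delta}\le\eta d+\frac{\log(1+z_t)}{2\delta}.$$

Bounding the determinant by the trace gives

$$\prod_{t=1}^T(1+z_t)=\frac{\det H_T}{\eta^d}\le(1+\delta^2T^2)^d.$$

Summing over $t$ proves the bound on $\Gamma_T$, which is at most $(d/\delta)\log(4T)$. Take $\delta=\sqrt{d\log(4T)/T}$ if this is at most $1/4$, and use $B(T)\le T$ otherwise.

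(c) In the first case, $N(\varepsilon)\le K\varepsilon^{-m}$ for $\varepsilon\le1$ and some constant $K$. Take $\delta=T^{-1/(m+2)}$ and split (13) at $\varepsilon=\delta$. This gives

$$\Gamma_T(\delta)\le\delta T+5K\delta^{-m-1}=(1+5K)\,T^{1-1/(m+2)}.$$

In the second case, $\mathcal D$ is a Lipschitz image of $X\times X\times[0,1]$, so the same argument applies with $m=2d+1$. ■

### A.2. Proposition 3.4

The pair $(x_t,c_t)$ maximizes $L_n$ for $n=t-1$. Let $t\ge2$ and use the notation of Proposition 3.1 with $(x^\circ,c^\circ)=(x_t,c_t)$. Its two inequalities give

$$nb^2\le2\sum_i(a_i-b)^2+2\sum_ia_i^2\le18D/\delta.$$

Put $a:=f_t(x)-f_t(x_t)$. By (2), $u(f_t(x),c)-u(f_t(x_t),c_t)\le\frac54|a|+2\delta|b|$. Splitting $D$ into two halves and using (7),

$$L_t(x,c)-L_t(x_t,c_t)\le\Big(\frac54|a|-\frac\delta{10}\sum_{i<t}a_i^2\Big)+\Big(2\delta|b|-\frac{\delta nb^2}{36}\Big)\le16e_t(\delta)+\frac{36\delta}n.$$

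For $t=1$ the same bound holds with $2\delta$ as the last term. Since

$$L_t(x_t,c_t)=\max L_{t-1}+u(f_t(x_t),c_t),$$

maximizing over $(x,c)$ and summing over $t$ gives

$$\max L_T\le\sum_{t=1}^Tu(f_t(x_t),c_t)+16\Gamma_T(\delta)+38\delta(1+\log T).$$

The result follows from (3) and $\delta\le1/8$. ■

### A.3. Theorem 5.1

(a) Let $n=\lfloor T/2\rfloor$, fix $y_1,\dots,y_n\in\mathcal Y$, and let $e_i$ refer to this sequence. We present the data in pairs. In round $2i-1$, choose $Y_{2i-1}=\pm y_i$ so that $\langle x_{2i-1},Y_{2i-1}\rangle\le0$. Then set $Y_{2i}=-Y_{2i-1}$.

Completed pairs cancel in the empirical mean. From (3), using $w\ge0$ for the upper bound and $c=1/2$ for the lower bound,

$$\langle x,Y_{2i-1}\rangle\ \ge\ 2G_{2i-1}^{\delta_{2i}}(x)-(2i-1)\ \ge\ \langle x,Y_{2i-1}\rangle-\frac{\delta_{2i}}2\langle x,y_i\rangle^2-\delta_{2i}\sum_{j<i}\langle x,y_j\rangle^2.$$

Here $\mathcal D=\{\langle x,\cdot\rangle:x\in X\}$. Apply the upper bound at the maximizer $x_{2i}$, and the lower bound at any $x$ with $\langle x,Y_{2i-1}\rangle\ge0$. This gives

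$$\langle x_{2i},Y_{2i-1}\rangle\ge\tfrac12e_i(2\delta_{2i})\ge\tfrac14e_i(\delta_{2i}).$$

Every fixed decision earns $1$ from a pair, whereas

$$f_{2i-1}(x_{2i-1})+f_{2i}(x_{2i})\le1-\tfrac18e_i(\delta_{2i}).\tag{14}$$

If $T$ is odd, choose the last scenario so that the policy earns at most $1/2$. Comparing with $x=0$ and using subadditivity,

$$R_T^*\ge\Gamma_n(\delta)/8\ge\Gamma_T(\delta)/24.$$

(b) Choose $\bar x,\bar y$ with $\langle\bar x,\bar y\rangle=1$. If the data are $\pm\bar y$ with independent fair signs, any policy has expected regret at least $1/2$. We may therefore assume that $\delta T\ge100$.

Choose $\ell\in\{\lfloor\delta T/50\rfloor,\lfloor\delta T/50\rfloor+1\}$ with $T-\ell$ even. Then $\delta T/100\le\ell\le T/2$. In the first $T-\ell$ rounds, use pairs as above with $y_i=\bar y$. For any ambiguity parameter, the robust solution has empirical mean at least $1/2$, which is the robust value of $x=0$. Hence the policy earns at most $1$ from each pair.

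In the last $\ell$ rounds, set $Y_t=\bar y$. Before each of these rounds, the average $\bar\sigma$ of the past signs satisfies $0\le\bar\sigma\le\delta/25$. Let $z:=\langle x_t,\bar y\rangle$. The objective (1) is nonincreasing in the ambiguity parameter, so (4) gives

$$\frac12\le g_{t-1,\delta_t}(x_t)\le g_{t-1,\delta}(x_t)\le\frac12+\frac{z\bar\sigma}2-\frac{3\delta z^2}{64}.$$

Thus $z\le32\bar\sigma/(3\delta)<1/2$. Each of these rounds loses at least $1/4$ against $\bar x$, and so $R_T\ge\ell/4\ge\delta T/400$. ■

### A.4. Theorem 4.1

For a nonincreasing schedule, Theorem 3.2(b) gives

$$R_T^*\le5\Gamma_T(\delta_T)+\sum_{t=1}^T\delta_t.$$

Sufficiency follows from Proposition 3.3(a).

For necessity, take the symmetric linear problem with $X=[-1,1]$ and $\mathcal Y=\{\pm1\}$. If $\delta_t$ does not tend to zero, Theorem 5.1(b) gives linear regret.

Suppose instead that $n\delta_n\le K$ for some $K\ge1$ and infinitely many $n$. For such an $n$ and $n/2\le i\le n$,

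$$e_i(\delta_{2i})\ge\max_{|x|\le1}\{x-Kx^2\}=\frac1{4K}.$$

Summing (14) over $n$ pairs gives $R_{2n}^*\ge n/(64K)$. ■

### A.5. Theorem 4.2

We first show that

$$B(t)\le4\sqrt{t/T}\;B(T),\qquad1\le t\le T.\tag{15}$$

Fix $\delta>0$ and let $j:=\lfloor\sqrt{T/t}\rfloor$.

Suppose that $j\delta\le1/2$. Take any sequence $y_1,\dots,y_t$ and repeat each entry $j$ times consecutively, which uses $jt\le T$ rounds. If $v(y_i)\ge0$, the earlier copies of $y_i$ contribute at most $j\delta v(y_i)^2\le v(y_i)/2$ to the quadratic term in Definition 1. Each copy of $y_i$ therefore contributes at least $e_i(2j\delta)/2$ to the sum defining $\Gamma_T(\delta)$, where $e_i$ refers to the original sequence. Hence $\Gamma_T(\delta)\ge\frac j2\Gamma_t(2j\delta)$, and

$$B(t)\le2j\delta t+2\Gamma_T(\delta)/j.$$

This inequality also holds if $j\delta>1/2$, because $B(t)\le t$. Now (15) follows from $\frac12\sqrt{T/t}\le j\le\sqrt{T/t}$.

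Next let $\lambda_t:=\sum_{i<t}s_i$ and fix $\delta>0$. Each gap is at most $\sup_{v,y}v(y)=B(1)$. The rounds $t\le T$ with $\lambda_t\le\delta T$ form an initial segment, so their gaps sum to at most $\delta T+B(1)$. In the remaining rounds $\delta_t\ge\delta_0\delta$, so $s_t\le5e_t(\delta)/\delta_0$ by Theorem 3.2(b) and (7). Taking the infimum over $\delta$,

$$\lambda_{T+1}\le B(1)+\frac5{\delta_0}B(T)\le\frac6{\delta_0}B(T).$$

This holds for every $T$, which proves $\delta_t\le6B(t)/t$. By (15), $\sum_{t\le T}\delta_t\le48B(T)$.

Finally, $t\delta_t$ is nondecreasing, so $t(\delta_t-\delta_{t+1})^+\le\delta_{t+1}$. Thus (9) gives

$$R_T\le\Big(\frac6{\delta_0}+48+6\Big)B(T)\le\frac{13}{\delta_0}B(T).\qquad■$$

### A.6. Theorem 4.3

Let $K$ bound $\|\nabla_xf\|$ on $X\times\mathcal Y$. By concavity, $x^*$ is the unique maximizer of $\psi$. Apply the uniform law of large numbers to $f$ and $\nabla_x^2f$. It yields $\mu,\gamma>0$ and a convex neighborhood $U$ of $x^*$ in $X$ such that, almost surely for all large $n$,

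$$\nabla^2\hat\psi_n\preceq-\mu I\ \text{ on }U,\qquad\hat\psi_n\le\max\hat\psi_n-\gamma\ \text{ on }X\setminus U.$$

The problem is compact, so $\delta_t\to0$ by Theorem 4.2.

Let $n=t-1$ and let $x'$ attain the maximum in (8). By (4), the empirical means of $x_t$ and $x'$ are within $\delta_t/4+1/n$ of $\max\hat\psi_n$. Hence $x_t$, $x'$ and $\hat x_t$ all lie in $U$ for large $t$.

The function $u(r,c)-r/2$ is concave and increasing in $r$, so $G_n^{\delta_t}-\frac n2\hat\psi_n$ is concave by (3). Thus $G_n^{\delta_t}$ is $n\mu/2$-strongly concave on $U$, and

$$s_t\le K\|x'-x_t\|-\frac{n\mu}4\|x'-x_t\|^2\le\frac{K^2}{n\mu}.$$

Summing gives $\delta_t=O(\log t/t)$.

By (2) and (3), $\hat\psi_n-g_{n,\delta_t}$ is $2\delta_tK$-Lipschitz. Since $x_t$ maximizes $g_{n,\delta_t}$,

$$\frac\mu2\|x_t-\hat x_t\|^2\le\hat\psi_n(\hat x_t)-\hat\psi_n(x_t)\le2\delta_tK\|x_t-\hat x_t\|.$$

Hence $\|x_t-\hat x_t\|\le4K\delta_t/\mu$. ■

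### A.7. Sharpness of the rates

*Linear rewards.* We use the standard random-sign argument [3]. Take the symmetric linear problem with $X=[-1,1]^d$ and $\mathcal Y$ the signed coordinate vectors. Cycle through the coordinates with independent fair signs. Any policy earns $T/2$ in expectation. The best fixed decision earns $T/2+\frac12\sum_j|S_j|$, where $S_j$ is the sum of the signs in coordinate $j$.

A sum of $n$ independent fair signs has expected absolute value at least $\sqrt{n/2}$, by Khintchine's inequality. When $T\ge d$, each coordinate occurs at least $T/(2d)$ times. So $R_T^*\ge\sqrt{dT}/4$.

*Lipschitz dependence on the scenario.* Let $X$ be the set of $1$-Lipschitz functions $x:[0,1]^m\to[-1,1]$. For $y=(z,\sigma)\in[0,1]^m\times\{\pm1\}$, let $\langle x,y\rangle:=\sigma x(z)$. Identifying $\mathcal Y$ with two separated cubes in $\mathbb R^m$ gives a symmetric linear problem covered by Proposition 3.3(c).

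Let $k:=\lceil2T^{1/(m+2)}\rceil$, and let the data cycle, with $\sigma=1$, through $k^m$ points at mutual distance at least $1/k$. A tent function of height $1/k$ centered at the current point vanishes at all the others. For $\delta\le T^{-1/(m+2)}$ this gives

$$e_t(\delta)\ge\frac1k-\frac{\delta T}{k^{m+2}}\ge\frac1{2k}.$$

For larger $\delta$, we have $\delta T\ge T^{1-1/(m+2)}$. Hence $B(T)\ge\frac16T^{1-1/(m+2)}$. By Theorem 5.1, every constant ambiguity parameter has worst-case regret of at least this order. ■
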